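# How Many Factors Can Noisy Independent Component Analysis Identify from Moments up to Order Four?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear model with $L$ measurements, $K$ independent factors, and errors that may be dependent and non-Gaussian, except that $J$ known pairs of errors have no joint cumulants up to order four. Bonhomme and Robin identify up to $\min\{J,L\}$ factors with unrestricted loadings in this model. We give an explicit threshold $K^*\ge J(L+5)/12$ for recovering the loading directions from moments up to order four, at generic parameter values. For every pattern of pairs, the directions are identified if $K<K^*-L/2$. If $J\ge 34L$, they are identified for all $K<K^*$. Under a mild support condition, they are not identified if $K>K^*$, and the scales of the loadings are identified exactly when $K\le J$.

**JEL codes:** C14, C38.

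**Keywords:** Independent Component Analysis, dependent errors, overcomplete models, cumulants, secant varieties.

## 1 Introduction

Consider the factor model

$$\mathbf Y=\mathbf\Lambda\mathbf X+\mathbf U,\tag{1}$$

in which $\mathbf Y$ collects $L$ measurements, $\mathbf X$ collects $K$ independent factors, and $\mathbf U$ is noise. In applications to test scores or panel data, the errors are rarely Gaussian and are often dependent within groups or across adjacent dates. Bonhomme and Robin (2009) allow for this by assuming only that a known set $\mathcal J$ of $J$ pairs of errors is independent up to order four. Their Theorems 2 and 4 identify $\mathbf\Lambda$ from moments of order two to four when $K\le\min\{J,L\}$. They reach larger $K$ by imposing zeros on $\mathbf\Lambda$, and leave the general noisy overcomplete model for future work.

Much more is known when the noise is absent or Gaussian. Identification from the whole distribution is characterized by Eriksson and Koivunen (2004) and Wang and Seigal (2024). De Lathauwer, Castaing and Cardoso (2007) recover of the order of $L^2$ factors from fourth-order cumulants. Chiantini, Ottaviani and Vannieuwenhoven (2017) show that, with a few exceptions, a generic symmetric tensor of order four and rank below $\binom{L+3}{4}/L$ has a unique decomposition. Their theorem also applies to independent errors, which can be counted as $L$ further factors, and then yields about $\binom{L+3}{4}/L-L$ factors.

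Dependent errors leave only part of each cumulant tensor usable. Guo, Nie and Yang (2022, 2024) decompose such incomplete tensors for one pattern, in which the observed entries have distinct indices. Cruickshank *et al.* (2023) relate general patterns to rigidity theory. Angelini *et al.* (2018) study uniqueness when complete tensors of different orders are decomposed jointly. We know of no earlier threshold for a general set $\mathcal J$.

This paper provides one. Let $J_d$ be the number of cumulants of order $d$ that involve a pair in $\mathcal J$, and put

$$K^*=\frac{J_3+J_4}{L+1}.$$

For generic parameters and every $\mathcal J$, we show that the directions of the columns of $\mathbf\Lambda$ are identified if $K<K^*-L/2$. Under a support condition, they are not identified from these moments if $K>K^*$. The gap of $L/2$ disappears when $J\ge34L$.

Since $K^*\ge J(L+5)/12$, the number of identifiable directions is governed by the *product* of $J$ and $L$ rather than their minimum. Even for independent errors, $K^*$ exceeds the bound $\binom{L+3}{4}/L$ for the complete fourth-order tensor by about $L^2/8$. We obtain parallel results without third-order moments.

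The proofs adapt three ideas from the geometry of secant varieties.

- The first is the stationarity argument of Ådlandsvik (1988) and Blomenhofer and Casarotti (2023). The latter authors need an irreducible group representation, which is not available here. We replace it by an inequality for restrictions to linear subspaces.
- The second is the differential Horace method of Alexander and Hirschowitz (1995). Abo *et al.* (2024) combined these two tools for Segre–Veronese varieties. In our induction each added measurement reduces the number of unused moment equations, so no exact initial case is needed.
- The third is the link between isolated singularities and uniqueness, due to Chiantini and Ciliberto (2002, 2006) and used through degenerations by Mella (2006).

Section 2 sets out the model. Section 3 states the identification results, and Section 4 draws their consequence for estimation. Section 5 gives examples and Section 6 concludes. Proofs are in the Appendix.

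## 2 Model and moment restrictions

### 2.1 The model

Let $L\ge2$ and $K\ge1$. Write $\boldsymbol\lambda_k$ for the $k$th column of $\mathbf\Lambda$, and $\kappa_{dk}$ for the cumulant of order $d$ of $X_k$. The first two assumptions are those of Bonhomme and Robin (2009).

**Assumption A1** *Equation (1) holds with centered $\mathbf X$ and $\mathbf U$ that have finite fourth moments. The variables $X_1,\dots,X_K$ and the vector $\mathbf U$ are independent, and each $X_k$ has variance one.*

**Assumption A2** *For every $(\ell,m)$ in a known nonempty set $\mathcal J$ of pairs $\ell<m$, all cumulants of $\mathbf U$ of order two, three or four that involve both $U_\ell$ and $U_m$ vanish.*

The next assumption is used only for the negative results. It holds if $\mathbf U$ has a density and each factor takes at least five values.

**Assumption A3** *No nonzero polynomial of degree at most four vanishes almost surely at $\mathbf U$, or at one of the $X_k$.*

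We treat two information sets. When $\eta=1$, the cumulants of $\mathbf Y$ of orders two, three and four are observed. When $\eta=0$, only orders two and four are observed. The second case covers symmetric factors.

The parameter $\theta$ consists of $\mathbf\Lambda$, the $\kappa_{4k}$ and, if $\eta=1$, the $\kappa_{3k}$. A statement holds for *generic* $\theta$ if it holds outside the zero set of some nonzero polynomial. Two representations of the form (1) are *equivalent* if they satisfy A1 and A2 with the same $\mathcal J$ and generate the same observed cumulants.

**Definition 1** *The directions are identified if every equivalent representation with at most $K$ factors has exactly $K$ factors and, after relabeling, has loadings $c_k\boldsymbol\lambda_k$ with $c_k\ne0$.*

The competing representation is not required to be generic.

### 2.2 Moment restrictions

Index the cumulants of order $d$ by vectors $\alpha\in\mathbb N^L$ whose entries sum to $d$. Call $\alpha$ *clean* if $\alpha_\ell\alpha_m>0$ for some $(\ell,m)\in\mathcal J$. Let $\mathcal J_d$ be the set of clean indices of order $d$, and let $J_d=\#\mathcal J_d$, so that $J_2=J$. With $\kappa_{2k}=1$, A1 and A2 give

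$$\operatorname{Cum}_\alpha(\mathbf Y)=\sum_{k=1}^K\kappa_{dk}\boldsymbol\lambda_k^\alpha,\qquad \alpha\in\mathcal J_d,\quad d=2,3,4.\tag{2}$$

Every other cumulant of $\mathbf Y$ contains an unknown error cumulant. Define

$$n=L+\eta,\qquad D=J_4+\eta J_3,\qquad K^*=D/n.$$

The observed equations of order above two are $D$ in number, and each factor enters them through $n$ free parameters.

## 3 Identification results

### 3.1 Identification of loading directions

**Theorem 1** *Let A1 and A2 hold, let $\eta\in\{0,1\}$, and let $\theta$ be generic.*

*(i) If $K<K^*-(n-1)/2$, the directions are identified.*

*(ii) Suppose that $J\ge34L$. If $K<K^*$, the directions are identified. If $K=K^*$, the equivalent representations with at most $K$ factors have only finitely many sets of directions.*

*(iii) If $K>K^*$ and A3 holds, the directions are not identified. There are equivalent representations with different directions and with parameters arbitrarily close to $\theta$.*

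The proof is in Sections A.1 to A.6.

Lemma 1 shows that $K^*\ge J(L+5)/12$. The relative gap between (i) and (iii) is therefore less than $6/J$, whatever $L$ and $\mathcal J$ may be.

The hypothesis in (ii) requires $L\ge69$, and we have not optimized the constant. For large $L$, the hypothesis holds for independent errors, for moving averages of fixed order, and for independent groups whose largest member contains at most a fixed fraction, below one, of the measurements.

### 3.2 Identification of error moments and scales

**Corollary 1** *Under (i), or under (ii) with $K<K^*$, all equivalent representations with at most $K$ factors have the same error cumulants of order four and, if $\eta=1$, of order three.*

The lengths of the columns of $\mathbf\Lambda$ are tied to the normalization of the factor variances, and only $J$ equations bear on them.

**Proposition 1** *Let A1 and A2 hold and let $\theta$ be generic. If $K\le J$, then $\mathbf\Lambda$ is identified up to the signs and order of its columns, among representations with at most $K$ factors. If $K>J$ and A3 holds, it is not.*

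The proof is in Section A.7. The positive half is a short consequence of equation (6) of Bonhomme and Robin (2009) and a known property of spans of generic rank-one matrices (see Wang and Seigal, 2024). We include it because it completes the picture: the threshold is $J$ for the scales, while Theorem 1 governs the directions.

## 4 Estimation

Set $\boldsymbol\mu_k=\boldsymbol\lambda_k/\lambda_{1k}$ and $\omega_{dk}=\kappa_{dk}\lambda_{1k}^d$. The right side of (2) becomes $\sum_k\omega_{dk}\boldsymbol\mu_k^\alpha$. Let $\xi\in\mathbb R^{Kn}$ collect the free entries of the $\boldsymbol\mu_k$ and the $\omega_{dk}$ of observed orders $d\ge3$. Let $\mathbf m(\xi)\in\mathbb R^D$ be the corresponding clean cumulants, and $\widehat{\mathbf m}$ their sample analogs from $N$ i.i.d. observations.

Assume the conditions of Corollary 1 and $\mathbb E\|\mathbf Y\|^8<\infty$. The proof of Theorem 1 shows that, at a generic true value $\xi_0$, the Jacobian $\mathbf G$ of $\mathbf m$ has rank $Kn$. It also shows that $\mathbf m(\xi)=\mathbf m(\xi_0)$ only for relabelings of $\xi_0$.

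Minimize $\|\widehat{\mathbf m}-\mathbf m(\xi)\|$ over a compact set that has $\xi_0$ in its interior and contains no other relabeling. The usual minimum-distance argument (Newey and McFadden, 1994) shows that the minimizer is root-$N$ consistent and asymptotically normal. Its asymptotic variance is

$$(\mathbf G^{\mathrm T}\mathbf G)^{-1}\mathbf G^{\mathrm T}\operatorname{Avar}(\sqrt N\,\widehat{\mathbf m})\,\mathbf G(\mathbf G^{\mathrm T}\mathbf G)^{-1}.$$

We make no claim that this estimator can be computed quickly.

## 5 Examples

Table 1 evaluates Theorem 1 with $\eta=1$. The first row is the test-score design of Bonhomme and Robin (2009). The first two rows use part (i), and the last uses part (ii).

**Table 1: Numbers of factors with identified directions**

| Errors | $L$ | $J$ | $\min\{J,L\}$ | Identified up to | Not identified from |
|---|---|---|---|---|---|
| Groups of sizes 2, 3, 2 | 7 | 16 | 7 | 27 | 32 |
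| Independent | 25 | 300 | 25 | 885 | 899 |
| MA(1) | 100 | 4,851 | 100 | 45,468 | 45,469 |

Part (ii) cannot hold for every $\mathcal J$. Take $\mathcal J=\{(1,2)\}$, for which $K^*>L/2$. The clean cumulants of orders four and three are the entries of

$$\sum_k\kappa_{4k}\lambda_{1k}\lambda_{2k}\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}\qquad\text{and}\qquad\sum_k\kappa_{3k}\lambda_{1k}\lambda_{2k}\boldsymbol\lambda_k .$$

With $K=2$, the matrix has a one-parameter family of decompositions, whose directions move in a fixed plane. The vector lies in that plane and is matched by adjusting the $\kappa_{3k}$. The single clean covariance is matched by rescaling. Under A3, the construction in Section A.6 turns these parameters into equivalent representations. Thus two factors are already not identified, and a loss of about $L/2$ in part (i) is unavoidable in general.

## 6 Conclusion

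For generic parameters, counting clean cumulants determines how many loading directions can be recovered from moments up to order four. The count is accurate to within $L/2$ for every pattern of dependence, and exact when $J\ge34L$, apart from the boundary case $K=K^*$.

We have not settled global uniqueness at that boundary, or the last $L/2$ values of $K$ for sparser patterns. A fast algorithm near the threshold is also lacking.

# APPENDIX

## A Mathematical proofs

Sections A.1 to A.5 work over $\mathbb C$. A property that is generic over $\mathbb C$ is also generic for real parameters. We use two published results, both about an irreducible projective variety $\mathcal X$ of dimension $r$ that spans $\mathbb P^q$.

**Trisecant lemma** (Chiantini and Ciliberto, 2002). *If $K\le q-r$, the span of $K$ generic points of $\mathcal X$ meets $\mathcal X$ only in those points.*

**Massarenti–Mella theorem** (2024, Theorem 1.5). *Suppose that $(K+1)r+K\le q$, that the $(K+1)$-secant variety of $\mathcal X$ has dimension $(K+1)r+K$, and that the Gauss map of $\mathcal X$ is generically finite. Then a generic point of the $K$-secant variety lies in a unique $(K-1)$-plane spanned by $K$ points of $\mathcal X$.*

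### A.1 Notation and counting

Let $V$ be a space of forms of one positive degree on $\mathbb C^n$. Let $T_z\subset V^*$ be the span of the functionals $f\mapsto\partial_if(z)$. By Euler's identity, $T_z$ contains the evaluation $\epsilon_z:f\mapsto f(z)$.

- $V$ *carries $k$ points* if the $kn$ gradient functionals at $k$ generic points are linearly independent.
- $\rho(V)$ is the largest such $k$, and $\sigma(V)=\dim V-n\rho(V)$ is the *slack*.
- $V$ is *nodal at $k$* if it carries $k$ points and, for generic $z_1,\dots,z_k$, some $f\in V$ has zero gradient at every $z_i$ and a Hessian of rank $n-1$ at $z_1$.

At a nonzero point where the gradient vanishes, $n-1$ is the largest possible rank of the Hessian. Where the functionals are independent, their common kernel varies continuously. Hence one configuration of points suffices to verify either property. Both properties pass from $k$ to smaller positive integers.

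Let $\mathcal L$ be the space of linear forms. Call $V$ a *product system* if $V=\mathcal LF$, the span of the products of linear forms with elements of some space $F$ of forms of positive degree.

For the factor model, the variables are $x_1,\dots,x_L$ and, if $\eta=1$, one more variable $y$. We take

$$V=\mathcal L\cdot\operatorname{span}\{x^\alpha:\alpha\in\mathcal J_3\}.$$

A basis consists of the $x^\alpha$ with $\alpha\in\mathcal J_4$ and, if $\eta=1$, the $yx^\alpha$ with $\alpha\in\mathcal J_3$. Thus $\dim V=D$.

View $\mathcal J$ as a graph on $\{1,\dots,L\}$. Given a vertex $v$, let $V'$ and $D'$ refer to the graph with $v$ deleted, so that $V'$ has $n-1$ variables. Put

$$M=D-D',\qquad \Delta=\frac Dn-\frac{D'}{n-1}.$$

**Lemma 1** *(a) $\max\{J,J(L+5)/12\}\le K^*<J_3\le J_4$.*

*(b) $M-D'/(n-1)=n\Delta$. If $n\ge17$, then $\Delta\ge J/7$.*

**Proof.** Let $\mathbf e_i$ be the unit vectors. For $d=2,3$,

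$$(L+d)J_d=\sum_{\alpha\in\mathcal J_d}\sum_i(\alpha_i+1)=\sum_{\beta\in\mathcal J_{d+1}}\ \sum_{i:\,\beta-\mathbf e_i\in\mathcal J_d}\beta_i .$$

Write $\beta=\mathbf e_\ell+\mathbf e_m+\gamma$ with $(\ell,m)\in\mathcal J$. Every $i$ in the support of $\gamma$ occurs in the last sum, which therefore lies between $d-1$ and $d+1$. Hence

$$(d-1)J_{d+1}\le(L+d)J_d\le(d+1)J_{d+1}.\tag{3}$$

Each clean quartic monomial is a variable times a clean cubic monomial, and $x_\ell x_mx_1x_2$ arises twice in this way. So $J_4<LJ_3$, which gives $J_4/L\le K^*<J_3$. Multiplication by $x_1$ gives $J_3\le J_4$.

The monomials $x_\ell x_mx_i^2$, for $(\ell,m)\in\mathcal J$ and $i\le L$, are distinct, so $J_4\ge JL$. Also (3) gives $J_4\ge J(L+2)(L+3)/12$. This proves (a).

The identity in (b) is immediate, as is $\Delta=(M-K^*)/(n-1)$. The monomials $x_vx^\alpha$, $\alpha\in\mathcal J_3$, lie in $V$ and not in $V'$, so $M\ge J_3$. By (3), $D\le(n+4)J_3/2$ and $J_3\ge(n+1)J/3$. Therefore

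$$\Delta\ge J\,\frac{(n+1)(n-4)}{6n(n-1)},$$

which is at least $J/7$ when $n\ge17$. ∎

### A.2 A bound on the slack

**Lemma 2** *Every product system $V=\mathcal LF$ in $n$ variables satisfies $\sigma(V)\le\binom n2$. If $V\ne0$, it carries one point.*

**Proof.** Assume $V\neq0$.

*Step 1.* Let $B\subset V$ be a nonzero subspace, and let $\delta$ be the generic Jacobian rank of the map $\psi$ given by a basis of $B$. We claim that

$$\dim B\le\frac\delta n\dim V.\tag{4}$$

Let $P\subset\mathbb C^n$ be a subspace of dimension $j$, and let $P'=\{p=0\}$ be a hyperplane of $P$. We have $\dim V|_P\le j\dim F|_P$. The kernel of the restriction $V|_P\to V|_{P'}$ contains $p\,F|_P$. Thus $\dim V|_{P'}\le(1-1/j)\dim V|_P$. By iteration, $\dim V|_P\le(j/n)\dim V$ for every $P$ of dimension $j$.

Choose $z$ with $\psi(z)\ne0$ at which $d\psi$ has rank $\delta$. Euler's identity gives $z\notin\ker d\psi_z$, so this kernel has a complement $P$ that contains $z$. By the constant rank theorem, $\psi(P)$ contains the image of a neighborhood of $z$. An element of $B$ that vanishes on $P$ therefore vanishes identically. So $B$ embeds in $V|_P$, which proves (4).

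*Step 2.* Let $h_k$ be the generic dimension of $T_{z_1}+\dots+T_{z_k}$, with $h_0=0$, and let $\delta_k=h_k-h_{k-1}$. The $\delta_k$ are nonincreasing. They sum to $\dim V$, because evaluations span $V^*$. Taking $B=V$ in (4) gives $\delta_1=n$.

Suppose that $0<\delta_k=\delta_{k+1}=\delta<n$ for some $k\ge 2$. For a tuple $\mathbf p$ of points, let $T_{\mathbf p}$ be the sum of their spaces $T$. Take a generic point $z$ and generic $(k-1)$-tuples $\mathbf p$ and $\mathbf q$.

The intersection $T_z\cap T_{\mathbf p}$ has dimension $n-\delta$, and it keeps that dimension when one generic point is added to $\mathbf p$. So it is unchanged when one point of $\mathbf p$ is exchanged for a point of $\mathbf q$. Repeated exchanges give $T_z\cap T_{\mathbf p}=T_z\cap T_{\mathbf q}$.

Let $Z$ be the intersection of the spaces $T_{\mathbf q}$ over all $(k-1)$-tuples with $\dim T_{\mathbf q}=h_{k-1}$. By continuity in $\mathbf q$,

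$$T_z\cap T_{\mathbf p}\subset Z\subset T_{\mathbf p}.$$

Let $B\subset V$ be the annihilator of $Z$, so that $B^*=V^*/Z$. Since $\dim(T_z\cap Z)=n-\delta$, the first increment for $B$, which is its Jacobian rank, equals $\delta$. Since $Z\subset T_{\mathbf p}$, the $k$th and $(k+1)$th increments for $B$ also equal $\delta$. By monotonicity, so do all those in between. Hence

$$\dim B\ge(k+1)\delta,\qquad \dim Z=h_{k-1}-(k-1)\delta\le(k-1)(n-\delta).$$

But (4) reads $(n-\delta)\dim B\le\delta\dim Z$, which gives $k+1\le k-1$. This is a contradiction.

The increments strictly between $0$ and $n$ are therefore distinct. Their sum is $\sigma(V)$, so $\sigma(V)\le1+\dots+(n-1)$. ∎

### A.3 Adding one measurement

**Lemma 3** *Let $E$ be a space of polynomials of dimension $q$. Evaluations at $u\le q$ generic points are independent on $E$. If $u<q$ and $E^\circ$ is a nonempty Zariski-open cone in $E$, then for $u$ generic points some element of $E^\circ$ vanishes at all of them.*

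**Proof.** For the first claim, choose each point outside the zero set of a nonzero element that vanishes at the earlier points.

For the second, we may add points and assume $u=q-1$. Generic points $a_1,\dots,a_{q-1}$ determine one element $[g]\in\mathbb P(E)$ that vanishes at them. Let $g_1,g_2$ span the elements that vanish at all these points except possibly $a_i$. Then $g$ is proportional to $g_2(a_i)g_1-g_1(a_i)g_2$.

As $g_1/g_2$ is nonconstant, moving $a_i$ moves $[g]$ along the line spanned by $g_1$ and $g_2$, with nonzero derivative. These $q-1$ lines have independent directions, because the evaluations are independent. So the map $(a_i)\mapsto[g]$ is dominant. ∎

**Lemma 4** *Fix a vertex $v$. Let $u\ge(n-1)^2$, $e\ge0$ and $s\ge n$ be integers. Suppose that $V'$ carries $u$ points and that*

$$u(n-1)+e\le D',\qquad u+e(n-1)+sn\le M.\tag{5}$$

*(a) Then $V$ carries $u+e+s$ points.*

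*(b) If, in addition, $v$ has a neighbor, $e\le n-2$, and the second inequality in (5) is strict, then $V$ is nodal at $u+e+s$.*

**Proof.** Write $t=x_v$, and let $w$ denote the other $n-1$ variables. Consider the ideal of $\mathbb C[x_1,\dots,x_L]$ generated by the $x_m$ with $m$ adjacent to $v$, and by the $x_\ell x_m$ for edges that do not contain $v$. Let $R$ be its space of quadrics. Inspection of monomials gives

$$V=V'\oplus tW,\qquad W=\mathcal LR,\qquad\dim W=M.$$

Expand $g\in W$ as $g_0(w)+tg_1(w)+\cdots$, and put $r=e+s$.

*Step 1: restrictions of $W$.* For any $j\le L$, the space $W|_{x_j=0}$ is a product system in $n-1$ variables, of dimension at least $M-\binom{n+1}2$. By (5),

$$r(n-1)\le M-u-s\le M-(n^2-n+1)=M-\binom{n+1}2-\binom{n-1}2 .$$

Lemma 2 and the inequality $\dim W|_{x_j=0}\le(n-1)\dim R|_{x_j=0}$ give

$$W|_{x_j=0}\text{ carries }r\text{ points},\qquad r\le\dim R|_{x_j=0}.\tag{6}$$

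*Step 2: degeneration.* Choose generic $a_1,\dots,a_u,b_1,\dots,b_e\in\mathbb C^{n-1}$ and $c_1,\dots,c_s\in\mathbb C^n$. For $\tau\ne0$, write the elements of $V$ as $f=\tau^3f_0+tg$, with $f_0\in V'$ and $g\in W$. We examine the gradient functionals at the points $(a_i,0)$, $(b_i,\tau^2)$ and $c_i$.

At $(a_i,0)$, they are equivalent to $\nabla f_0(a_i)$ and $g_0(a_i)$.

At $(b_i,\tau^2)$, their span contains the $n$ functionals

$$\tau^{-2}\nabla_wf=\nabla_wg+\tau\nabla f_0,\qquad \tau^{-3}(f-t\,\partial_tf)=f_0-\tau\,\partial_tg.$$

These tend to $\nabla g_0(b_i)$ and $f_0(b_i)$ as $\tau\to0$.

At $c_i$, they tend to $\nabla(tg)(c_i)$. This is equivalent to $\nabla g(c_i)$, by Euler's identity and $t(c_i)\ne0$.

The limiting functionals thus split into two blocks:

$$\text{on }V':\quad\nabla f_0(a_i),\ f_0(b_i);\qquad\qquad\text{on }W:\quad\nabla g(c_i),\ \nabla g_0(b_i),\ g_0(a_i).$$

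If each block is independent, then the original gradient functionals are independent for small $\tau\ne0$. The first block is independent by the hypothesis on $V'$, inequality (5) and Lemma 3.

*Step 3: the second block.* We first show that the functionals $\nabla g(c_i)$ and $\nabla g_0(b_i)$ are independent. It suffices to check this when $c_i=(c_i',0)$ with generic $c'_i$. The functionals then become $\nabla g_0(c_i')$, $\nabla g_0(b_i)$ and $g_1(c_i')$.

As $W$ is spanned by monomials, $g_0$ and $g_1$ vary independently. The first ranges over $W|_{t=0}$, and the second over a space containing $R|_{t=0}$. Independence follows from (6) and Lemma 3.

Return to generic $c_i$, and let $W^\circ$ be the common kernel of these functionals. By (5),

$$\dim W^\circ=M-sn-e(n-1)\ge u.$$

The map $g\mapsto g_0$ is injective on $W^\circ$. Indeed, if $g=tq\in W^\circ$, then the quadric $q$ has zero gradient at $s\ge n$ points that span $\mathbb C^n$, so $q=0$. By Lemma 3, the functionals $g_0(a_i)$ are independent on $W^\circ$. This proves (a).

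*Step 4: $W$ is nodal at $r$ under the hypotheses of (b).* Let $j$ be a neighbor of $v$. Let $Q$ be the space of quadrics that do not involve $x_j$ and, if $\eta=1$, have no $y^2$ term. Every $g\in W$ is uniquely of the form

$$g=h+x_jq+x_j^2p,\qquad h\in W|_{x_j=0},\quad q\in Q,\quad p\in\mathcal L,$$

and all such triples occur.

Take $z_1=\mathbf e_j$, and take $z_2,\dots,z_r$ generic in $\{x_j=0\}$. The gradient functionals at $z_1$ are equivalent to the coefficients of $p$. Those at $z_i$, $i\ge2$, are $\nabla h(z_i)$ and $q(z_i)$. All of them are independent by (6) and Lemma 3, since $R|_{x_j=0}\subset Q$.

The space $Q$ contains nondegenerate quadrics in its $n-1$ variables, and $r-1<\dim Q$. By Lemma 3, one such quadric $q$ vanishes at $z_2,\dots,z_r$. Then $x_jq$ has zero gradient at every $z_i$, and a Hessian of rank $n-1$ at $z_1$.

*Step 5: proof of (b).* The generators of the ideal that defines $R$ do not involve $t$. So $W$ is preserved by every substitution $t\mapsto t+p$, where $p$ is a linear form in the $x_i$ with $i\ne v$. Since $e\le n-2\le L-1$, such a substitution moves $e$ generic points into $\{t=0\}$.

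Apply this to the last $e$ of $r$ generic points. By Step 4, we obtain a configuration $(b_i),(c_i)$ for which the functionals defining $W^\circ$ are independent, and $W^\circ$ contains an element with a Hessian of rank $n-1$ at $c_1$. The same is then true of a generic configuration.

Now $\dim W^\circ>u$, and $g\mapsto g_0$ is injective on $W^\circ$. By Lemma 3, some $g\in W^\circ$ with this Hessian rank satisfies $g_0(a_i)=0$ for all $i$. The pair $(0,g)$ lies in the kernel of the limiting functionals of Step 2.

These functionals are independent, so $(0,g)$ is a limit of kernel elements $(f_{0,\tau},g_\tau)$. The forms $\tau^3f_{0,\tau}+tg_\tau$ have zero gradient at all $u+e+s$ points and converge to $tg$. The Hessian of $tg$ at $c_1$ is $t(c_1)$ times that of $g$. So these forms have a Hessian of rank $n-1$ at $c_1$ for small $\tau\ne0$. ∎

### A.4 Removing the slack

**Lemma 5** *If $J\ge34L$, then $V$ carries $\lfloor K^*\rfloor$ points and is nodal at $\lceil K^*\rceil-1$.*

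**Proof.** Call a graph *dense* if $J\ge21n$, where $J$ and $n$ refer to that graph. A dense graph has $n\ge17$, so Lemmas 1 and 2 give

$$\Delta\ge3n\ \text{ for every vertex},\qquad \rho(V)\ge\frac{21n(n+4)}{12}-\frac{n-1}2\ge n^2.\tag{7}$$

*Step 1.* We claim that if a graph is dense both before and after the deletion of $v$, then

$$\sigma(V)\le\max\{n-1,\ \sigma(V')-n\}.\tag{8}$$

Take

$$u=\rho(V'),\qquad e=\min\{\sigma(V'),2n\},\qquad s=\Big\lfloor\frac{M-u-e(n-1)}n\Big\rfloor .$$

By (7), $u\ge(n-1)^2$. By Lemma 1(b), $M-u\ge n\Delta\ge3n^2$, so $s\ge n$. Lemma 4(a) applies and gives

$$\sigma(V)\le D-(u+e+s)n=\big(\sigma(V')-e\big)+\big(M-u-e(n-1)-sn\big)\le\sigma(V')-e+n-1.$$

This implies (8).

*Step 2.* Now let $J\ge34L$. The graph is dense, and $L'=L-1\ge68$. Delete a vertex $v$ that has a neighbor. At least $33L'$ edges remain.

Continue by deleting vertices of minimum degree, one at a time. Such a deletion never lowers the proportion of pairs that are edges. When $j$ vertices remain, the number of edges is therefore at least

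$$\frac{33j(j-1)}{L'-1}\ge\frac{33(j+1)(j-2)}{L'}.$$

For $j\ge j_0=\lfloor0.7L'\rfloor$, we have $j-2\ge0.65L'$, so this number exceeds $21(j+1)$. All the graphs down to $j_0$ vertices are dense.

Put $n_0=j_0+\eta$ and $n'=n-1$. Start from the bound $\binom{n_0}2$ of Lemma 2, and apply (8) as the vertices other than $v$ are restored. We obtain

$$\sigma(V')\le\max\Big\{n'-1,\ \binom{n_0}2-\sum_{i=n_0+1}^{n'}i\Big\}=\max\Big\{n'-1,\ n_0^2-\frac{n'(n'+1)}2\Big\}.$$

Since $2(0.7L'+\eta)^2\le(L'+\eta)(L'+\eta+1)$, the second entry is nonpositive. Hence $\sigma(V')\le n-2$.

*Step 3.* Let $k$ be an integer in $[K^*-1,K^*]$. Take $u=\rho(V')$, $e=\sigma(V')$ and $s=k-u-e$. Then $u\ge(n-1)^2$ and $s\ge\Delta-1-(n-2)\ge n$. Moreover,

$$u(n-1)+e=D',\qquad u+e(n-1)+sn=kn-D'\le M,$$

and the inequality is strict if $k<K^*$. Both claims follow from Lemma 4. ∎

### A.5 Proof of Theorem 1(i), Theorem 1(ii) and Corollary 1

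Let $\mathcal C\subset V^*$ be the Zariski closure of $\{\epsilon_z:z\in\mathbb C^n\}$. It is an irreducible cone of dimension $n$ that spans $V^*$. Its tangent space at a generic $\epsilon_z$ is $T_z$.

A factor with parameters $(\boldsymbol\lambda,\kappa_3,\kappa_4)$ defines the functional $\phi\in V^*$ given by

$$\phi(x^\alpha)=\kappa_4\boldsymbol\lambda^\alpha\quad(\alpha\in\mathcal J_4),\qquad \phi(yx^\alpha)=\kappa_3\boldsymbol\lambda^\alpha\quad(\alpha\in\mathcal J_3,\ \eta=1).$$

If $\kappa_4=c^4\ne0$, then $\phi=\epsilon_z$ for $z=(c\boldsymbol\lambda,\kappa_3/c^3)$, the last coordinate being omitted when $\eta=0$. So the parameters map into $\mathcal C$ with dense image. By (2), the data determine $\sum_k\phi_k$. Representations with fewer than $K$ factors are included by adding zero summands.

Suppose that $V$ carries $K$ points. Then the closure $\Sigma$ of the image of the sum map $\mathcal C^K\to V^*$ has dimension $Kn$. The image of a proper closed subset of $\mathcal C^K$ has smaller dimension. We obtain:

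(F) *The fiber through a generic tuple is finite, and it lies in any prescribed dense open subset of $\mathcal C^K$.*

**Lemma 6** *Suppose that either (a) $V$ carries $K+1$ points, or (b) $V$ is nodal at $K$. Then a generic tuple in $\mathcal C^K$ is the only one with its sum, up to order.*

**Proof.** In both cases $Kn<D$, so $K\le D-n$ and the trisecant lemma applies to $\mathbb P(\mathcal C)$. By (F), every tuple in the fiber is linearly independent. It suffices to show that these tuples all have the same span. The trisecant lemma then makes the summands proportional, and linear independence makes them equal.

(a) We check that the Gauss map is generically injective. Let $z$ and $z'$ have nonzero coordinates and satisfy $T_z=T_{z'}$. Fix an edge $(\ell,m)$ and a nonzero linear form $p$ in $x_1,\dots,x_L$ that vanishes at $z$.

For every $p'\in\mathcal L$ that vanishes at $z$, the form $x_\ell x_mpp'\in V$ has zero gradient at $z$, and hence at $z'$. Taking $p'=p$ gives $p(z')=0$. The gradient at $z'$ is then $z'_\ell z'_m\,p'(z')\nabla p$, so $p'(z')=0$ for every such $p'$. Thus $z'$ is proportional to $z$.

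The other hypotheses of the Massarenti–Mella theorem hold because $V$ carries $K+1$ points. That theorem gives equality of the spans.

(b) This is the contact-locus argument of Chiantini and Ciliberto (2006). Put $\Phi(z_1,\dots,z_K)=\sum_i\epsilon_{z_i}$. The image of its differential is $\sum_iT_{z_i}$.

By symmetry and nodality, there is a dense open set $\mathcal G$ of tuples with two properties. The differential of $\Phi$ is injective, and some $f\in V$ has zero gradient and a Hessian of rank $n-1$ at each point of the tuple.

Take a generic $(z_i)\in\mathcal G$. Its image is a smooth point of $\Sigma$. By (F), any tuple in $\mathcal C^K$ with the same sum is of the form $(\epsilon_{z_i'})$ with $(z'_i)\in\mathcal G$. The map $\Phi$ sends a neighborhood of $(z_i')$ biholomorphically onto a neighborhood of this sum in $\Sigma$. For $c$ near $(1,\dots,1)$, there are therefore points $z_i'(c)$ near $z_i'$ with

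$$\sum_i\epsilon_{z_i'(c)}=\sum_ic_i\epsilon_{z_i}.$$

The tangent space of $\Sigma$ at this point equals both $\sum_iT_{z_i'(c)}$ and $\sum_iT_{z_i}$. The latter does not depend on $c$. Hence the form $f$ attached to $(z_i')$ has zero gradient at every $z_i'(c)$.

Its Hessian at $z'_i$ has rank $n-1$, so the zero set of $\nabla f$ near $z_i'$ is the line $\mathbb Cz_i'$. Thus $z_i'(c)\in\mathbb Cz_i'$. It follows that $\sum_ic_i\epsilon_{z_i}$ lies in the span of the $\epsilon_{z_i'}$ for all $c$ near $(1,\dots,1)$. The two spans coincide. ∎

Under the hypothesis of Theorem 1(i), Lemma 2 gives $\rho(V)\ge K^*-(n-1)/2>K$, so Lemma 6(a) applies. Under the hypothesis of (ii) with $K<K^*$, Lemma 5 shows that Lemma 6(b) applies. In both cases the $\phi_k$ are determined up to order. If $K=K^*$ in (ii), Lemma 5 and (F) leave finitely many possibilities, all with summands in any prescribed dense open subset of $\mathcal C$.

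It remains to recover a direction from a generic $\phi$. For an edge $(\ell,m)$,

$$\big(\phi(x_\ell^2x_mx_i)\big)_{i\le L}=\kappa_4\lambda_\ell^2\lambda_m\,\boldsymbol\lambda\ne0.$$

Any other factor that defines $\phi$ therefore has $\widetilde{\boldsymbol\lambda}=c\boldsymbol\lambda$ with $c\ne0$. It also has $\widetilde\kappa_dc^d=\kappa_d$ for each observed order $d\ge3$. This proves (i) and (ii).

When the $\phi_k$ are unique, the whole tensors $\sum_k\kappa_{dk}\boldsymbol\lambda_k^{\otimes d}$ are determined for these orders. Subtracting them from the cumulants of $\mathbf Y$ proves Corollary 1. ∎

### A.6 Proof of Theorem 1(iii)

We work over $\mathbb R$, with the coordinates $\boldsymbol\mu_k$ and $\omega_{dk}$ of Section 4. Let $K_0=\lfloor K^*\rfloor+1\le K$. Lemma 1 gives $K_0\le J_3\le J_4$ and $K>J$.

*Step 1: changing the parameters.* Vary only the $K_0n$ entries of $\xi$ that belong to the first $K_0$ factors. Near a generic point, the map $\mathbf m$ has constant rank, which is at most $D<K_0n$. Its level set is therefore a manifold of positive dimension.

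By Lemma 3, the vectors $(\boldsymbol\mu_k^\alpha)_{\alpha\in\mathcal J_d}$, $k\le K_0$, are independent for $d=3,4$. On the level set, the directions thus determine the weights. So the level set contains arbitrarily close points with different directions.

Since $K>J$, the matrix $(\boldsymbol\mu_k^\alpha)_{\alpha\in\mathcal J_2,\,k\le K}$ has rank $J$. A small change in the positive weights $\omega_{2k}=\lambda_{1k}^2$ then restores the clean covariances. We obtain $\widetilde\theta$ near $\theta$, with different directions and the same observed clean cumulants.

*Step 2: constructing distributions.* At each observed order, define new error cumulants by subtracting the new factor contribution from the cumulants of $\mathbf Y$. They are close to the old ones, and their clean entries vanish. If $\eta=0$, leave the third-order cumulants of the factors and errors unchanged.

Let $P$ be the law of $\mathbf U$ or of one factor. By A3, there is a ball $A$ such that the bilinear form $(g,h)\mapsto\int_Agh\,dP$ is positive definite on polynomials of degree at most four. Every sufficiently small change of the moments of orders one to four is therefore produced by a probability law $(1+h\mathbf 1_A)\,dP$, where $h$ is a small polynomial of degree at most four.

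Choose such laws for the error vector and for each factor, and take them independent. The resulting representation satisfies A1 and A2 and is equivalent to the original one. ∎

### A.7 Proof of Proposition 1

Let $\mathbf Q_{\mathcal J}$ be the $J\times K$ matrix with entries $\lambda_{\ell k}\lambda_{mk}$. By Lemma 3, its generic rank is $\min\{J,K\}$.

Suppose that $K\le J$. For each $(\ell,m)\in\mathcal J$, the data determine

$$\big[\operatorname{Cum}(Y_i,Y_j,Y_\ell,Y_m)\big]_{i,j}=\sum_k\kappa_{4k}\lambda_{\ell k}\lambda_{mk}\,\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}.$$

For generic $\theta$, these matrices span the same $K$-dimensional space as the $\boldsymbol\lambda_k\boldsymbol\lambda_k^{\mathrm T}$. In an equivalent representation with at most $K$ factors, the matrices $\widetilde{\boldsymbol\lambda}_k\widetilde{\boldsymbol\lambda}_k^{\mathrm T}$ must therefore be a basis of this space.

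The symmetric matrices of rank one form a variety of codimension $\binom L2\ge K$. The trisecant lemma gives $\widetilde{\boldsymbol\lambda}_k=c_k\boldsymbol\lambda_k$ after relabeling. The clean covariances give $\mathbf Q_{\mathcal J}(c_k^2-1)_k=0$, so $c_k=\pm1$.

Suppose instead that $K>J$. Choose a small nonzero $\gamma\in\ker\mathbf Q_{\mathcal J}$. Multiply $\boldsymbol\lambda_k$ by $(1+\gamma_k)^{1/2}$, and divide $\kappa_{dk}$ by $(1+\gamma_k)^{d/2}$ for $d=3,4$. Equations (2) are unchanged. Step 2 of Section A.6 yields an equivalent representation whose loadings have different scales. ∎
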